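# Assouad Density and the Price of an Unknown Marginal in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haussler and Opper showed that in noisy two-class learning with a known marginal distribution, the worst case coefficient of $\log n$ in the cumulative minimax risk is the Assouad density of the class. We ask how many unlabeled instances are needed to keep this coefficient when the marginal is unknown. If $t^{A+o(1)}$ of them are available at time $t$, with $A>1$, we show that the coefficient increases by a factor of at most $1+\log\frac{A}{A-1}$. This bound is best possible to within a factor of two, and for large $A$ the worst case factor is $1+1/A+O(A^{-2})$. In particular, no polynomial supply of unlabeled instances can replace knowledge of the marginal. The main tool is an asymptotically sharp bound on the number of traces that a set system of given density loses on a random subset of its domain.

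## 1 Introduction

In many classification problems, instances are easy to collect and their labels are not. It is therefore common to suppose that the learner knows the marginal distribution of the instances, and has only to learn the conditional distribution of the label. The usual justification is that the marginal could be estimated from unlabeled data. In this paper we determine how much unlabeled data that justification requires.

We work in the noisy two-class model of Haussler and Opper [14]. Each label is the value of an unknown function from a class $\mathcal F$, flipped with a fixed probability. The learner predicts $n$ labels in sequence, and is charged the relative entropy between the true and predicted distributions. When the marginal is known, the best coefficient of $\log n$ in the total charge, in the worst case over marginals, is the Assouad density $dens(\mathcal F)$ [3]. This is the exponent of the growth function of $\mathcal F$, and it can be far smaller than the Vapnik-Chervonenkis (VC) dimension.

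Suppose now that the marginal is withheld, and that at time $t$ the learner has a pool of about $t^A$ unlabeled instances. Already for $A=2$, the pool determines the distances between functions in $\mathcal F$ much more finely than $t$ labels can resolve them. One might expect the coefficient to be unchanged. We show that this is false for every finite $A$. The largest factor $\Gamma$ by which the coefficient can exceed the Assouad density satisfies

$$\frac12\Big(1+\log\frac{A}{A-1}\Big)\ \le\ \Gamma\ \le\ 1+\log\frac{A}{A-1},\qquad \Gamma\ \ge\ 1+\frac1{A+2}.$$

Thus the density gives the coefficient for all classes to within a constant factor if and only if $A>1$, and gives it exactly if and only if $A=\infty$.

The plan of the paper is the following. Section 2 defines the minimax risk with a pool. The next two sections develop the combinatorial tools. In section 3 we bound the loss of traces on a random subset, and in section 4 we construct families that attain this bound. Section 5 contains the main theorem. In section 6 we show that with a pool of linear size, a class of density one can have a coefficient arbitrarily close to its VC dimension, or larger. Section 7 discusses what remains open.

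Logarithmic loss with an unknown marginal has been studied mainly without a pool, and in terms of the VC dimension $d$. Bhatt and Kim [5] obtained a bound of order $\sqrt n$, up to logarithms. Bounds of order $d\log^2 n$ were given in [6, 18], and Wu and Szpankowski [19] recently obtained the order $d\log n$. Their bound on the expected loss for noise-free labels is $6d\sum_{t\le n}1/t+\log\Pi_{\mathcal F}(n)$, where $\Pi_{\mathcal F}$ is the growth function. In the present model this gives the coefficient $6d+dens(\mathcal F)$. We show that without a pool, the term in $d$ cannot be replaced by any function of the density, and that it can be so replaced as soon as $A>1$.

There is also a literature on whether knowing the marginal reduces the probability of misclassification [4, 9, 11, 12]. Dughmi and Pour [10] show that quadratically many unlabeled instances suffice to approximately match every error guarantee that can be certified from unlabeled data. These works concern rates and sample complexities. To our knowledge, the dependence of the leading coefficient of the cumulative risk on the size of the pool has not been considered.

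The closest combinatorial work is that of Alon, Moshkovitz and Solomon [1], who determine how many traces a family on $m$ points must have on a suitable subset of size $m^{1-o(1)}$. Like them, we pass repeatedly to links. We need subsets of size $m^{1-\epsilon}$, where the loss is polynomial in $m$ and its exponent is the quantity of interest. Other borrowed ideas are credited where they are used.

## 2 Using unlabeled instances in place of the marginal distribution

### 2.1 General setting

Logarithms are natural, and $x_+=\max(x,0)$. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions, which we also regard as sets. The restrictions of its members to a set or sequence $T$ are its *traces* on $T$, and they form the family $\mathcal F_{|T}$. The growth function $\Pi_{\mathcal F}(M)$ is the largest number of traces on at most $M$ points, and

$$dens(\mathcal F)=\limsup_{M\to\infty}\frac{\log\Pi_{\mathcal F}(M)}{\log M}.$$

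By a *VC class* we mean an infinite class of finite VC dimension $d$. For such a class $1\le dens(\mathcal F)\le d$. Conversely, every infinite class of finite density is a VC class. We assume that the members of $\mathcal F$ are measurable, as is the set of sequences on which any given binary vector is a trace. All classes that we construct have countable domains.

**Definition 1.** Let $C,s\ge1$. A family is *$(C,s)$-bounded* if its growth function is at most $CM^s$ for every integer $M\ge1$.

This property is preserved when we pass to a subfamily, restrict to a sequence of points, or take the symmetric difference of every member with a fixed set.

Fix a noise rate $0<\lambda<1/2$. The instances $X_1,X_2,\dots$ are drawn independently from a marginal $\phi$. For an unknown $f\in\mathcal F$, the label $Y_t$ is $f(X_t)$, flipped independently with probability $\lambda$. Write $P_\lambda(y|z)=1-\lambda$ if $y=z$, and $P_\lambda(y|z)=\lambda$ otherwise. After seeing $X_1,\dots,X_t$ and $Y_1,\dots,Y_{t-1}$, a method $\hat P$ produces a distribution $\hat P_t$ for $Y_t$. Its cumulative risk is

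$$R_{n,\hat P}(f,\phi)=\mathbf E\sum_{t=1}^n\log\frac{P_\lambda(Y_t|f(X_t))}{\hat P_t(Y_t)}=\sum_{t=1}^n\mathbf E\,D_{KL}\big(P_\lambda(\cdot|f(X_t))\,\|\,\hat P_t\big).$$

With a known marginal, the minimax risk is $R_n^{minimax}(\mathcal F,\phi)=\inf_{\hat P}\sup_fR_{n,\hat P}(f,\phi)$. Theorems 13 and 14 of [14] state that for a VC class,

$$\sup_\phi\limsup_{n\to\infty}\frac{R_n^{minimax}(\mathcal F,\phi)}{\log n}=dens(\mathcal F),\qquad R_n^{minimax}(\mathcal F,\phi)\le\log\Pi_{\mathcal F}(n).\tag{1}$$

By the second statement, the first remains true if the supremum and the limit superior are exchanged.

### 2.2 The price of an unknown marginal

Let $U_1,U_2,\dots$ be further independent draws from $\phi$, whose labels are never seen.

**Definition 2.** A *budget* is a nondecreasing sequence $u(t)$ of nonnegative integers. It has *exponent* $A\in[1,\infty]$ if $\log(t+u(t))/\log t\to A$. A method with budget $u$ is not told $\phi$, but may use $U_1,\dots,U_{u(t)}$ at time $t$. Taking the infimum over such methods, let

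$$R_n^u(\mathcal F)=\inf_{\hat P}\sup_{f,\phi}R_{n,\hat P}(f,\phi),\qquad \kappa_u(\mathcal F)=\limsup_{n\to\infty}\frac{R^u_n(\mathcal F)}{\log n}.$$

The *price* of the budget $u$ is

$$\Gamma(u)=\sup_{\mathcal F}\frac{\kappa_u(\mathcal F)}{dens(\mathcal F)},$$

where $\mathcal F$ ranges over all VC classes.

A learner who knows $\phi$ can average the predictions of any method over the pool. By convexity this does not increase the risk. Hence (1) gives

$$\kappa_u(\mathcal F)\ge dens(\mathcal F).\tag{2}$$

## 3 Traces on a random subset

Our method will count the traces that the functions consistent with the past have on the pool. We must therefore control how much this count can increase when the pool is enlarged. The growth function does not do this directly, since the family being counted may have far fewer traces than it permits.

**Theorem 3.** *Let $C,s\ge1$, let $j\ge0$ be an integer, and put $\beta=1-1/s$, with $\beta^0=1$. There is a constant $c_0=c_0(C,s,j)$ with the following property. If $G$ is a nonempty $(C,s)$-bounded family of subsets of $\{1,\dots,m\}$, and $S$ is a uniformly random subset of size $l$, where $3\le l\le m$, then*

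$$\mathbf E\log\frac{|G|}{|G_{|S}|}\le j\log\frac ml+\beta^j\log|G|+c_0\log\log m .$$

*Proof.* Put

$$l'=\lfloor l/2\rfloor,\qquad p=\frac{l'}m\ge\frac l{3m},\qquad D=\log\big(3m|G|^2(m+1)^j\big).$$

Then $1\le D=O(\log m)$, because $|G|\le Cm^s$. Draw $2l'$ independent uniform points. Let $S'$ be the set of the first $l'$ draws. Call the remaining draws $x_1,\dots,x_{l'}$, and let $S''$ be the set they form. We generate $S$ by adding uniformly chosen points to $S'\cup S''$ until it has size $l$.

We begin with the usual $\epsilon$-net argument [15]. Two members of $G$ that differ in more than $D/p$ points agree on $S'$ with probability at most $e^{-D}$. So, except with probability $|G|^2e^{-D}$, no such pair agrees on $S'$. Fix an $S'$ with this property.

Partition $G$ according to the trace on $S'$. In each part, replace every member by its symmetric difference with one chosen member of that part. Call the resulting families *cells*. They are $(C,s)$-bounded, their members have at most $D/p$ points, and

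$$\sum_{\text{cells }H}|H|=|G|,\qquad \sum_{\text{cells }H}|H_{|S''}|\le|G_{|S}|.\tag{3}$$

For a family $H$ and a point $x$, let $H_x=\{g\in H:x\in g\}$. A *link of order $i$* is a nonempty family obtained from a cell by at most $i$ such operations. There are at most $|G|(m+1)^j$ links of order $j$. For a link $H$ define

$$k=k(H)=\big\lfloor(|H|/2C)^{1/s}\big\rfloor,\qquad \xi_H(x)=\min\{1,\ k|H_x|/|H|\}.$$

We claim that

$$\sum_x\xi_H(x)\ge k/2.\tag{4}$$

Let $T=\{x:\xi_H(x)=1\}$. If $|T|\ge k$ the claim is clear. Otherwise at most $Ck^s\le|H|/2$ members of $H$ are contained in $T$, since these have distinct traces on $T$. Every other member has a point outside $T$. Hence $\sum_{x\notin T}|H_x|\ge|H|/2$, which gives (4).

Now consider two properties of $x_1,\dots,x_{l'}$.

(a) Each member of each cell contains $x_a$ for at most $6D$ indices $a$.

(b) Each link $H$ of order $j$ with $pk(H)\ge16D$ satisfies $\sum_a\xi_H(x_a)\ge pk(H)/4$.

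The count in (a) has mean at most $D$. By (4), the sum in (b) has mean at least $pk/2\ge8D$. By the Chernoff bounds, each individual requirement fails with probability at most $e^{-D}$. The total probability of failure, including the choice of $S'$, is therefore at most

$$\big(|G|^2+|G|+|G|(m+1)^j\big)e^{-D}\le1/m.$$

Assume that there is no failure, and put $\tau=p/(96CD)$. We show by induction on $i=0,\dots,j$ that

$$|H_{|S''}|\ge\tau^i|H|^{1-\beta^i}\quad\text{for every link $H$ of order } j-i.\tag{5}$$

This is trivial for $i=0$. Suppose it holds for some $i<j$, and let $H$ have order $j-i-1$. Write $\alpha=\beta^i$, so that $1-\beta^{i+1}=1-\alpha+\alpha/s$. Note that $|H|^{1/s}\le2C(k+1)$.

If $pk<16D$, then $|H|^{\alpha/s}\le34CD/p\le1/\tau$. The required bound follows from the induction hypothesis applied to $H$ itself.

If $pk\ge16D$, then $k\ge1$, so $k^\alpha\ge|H|^{\alpha/s}/(4C)$. Since $|H_x|\ge\xi_H(x)|H|/k$ and $\xi_H(x)\le1$, the induction hypothesis gives

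$$|(H_x)_{|S''}|\ge\tau^i(|H|/k)^{1-\alpha}\xi_H(x).$$

This also holds when $H_x$ is empty. A trace of $H_{x_a}$ on $S''$ is a trace of $H$ that contains $x_a$. Hence (a) and (b) give

$$6D\,|H_{|S''}|\ \ge\ \sum_a|(H_{x_a})_{|S''}|\ \ge\ \tau^i\Big(\frac{|H|}k\Big)^{1-\alpha}\frac{pk}4\ \ge\ \frac{p\,\tau^i}{16C}|H|^{1-\alpha+\alpha/s}.$$

This completes the induction.

Apply (5) with $i=j$ to the cells. By (3) and the subadditivity of $y\mapsto y^{1-\beta^j}$, we get $|G_{|S}|\ge\tau^j|G|^{1-\beta^j}$. Consequently

$$\log\frac{|G|}{|G_{|S}|}\le j\log\frac ml+j\log(288CD)+\beta^j\log|G|.$$

The event of failure adds at most $(\log|G|)/m=O(1)$ to the expectation. ∎

To optimize over $j$, define for $s,b\ge1$

$$\rho(s,b)=\min_{j\ge0}\big\{j+bs(1-1/s)^j\big\}.$$

**Lemma 4.** $\rho(s,b)\le s(1+\log b)$.

*Proof.* If $s=1$, take $j=1$. Otherwise let $j\ge1$ be least with $b\beta^j<1$, and put $y=b\beta^{j-1}$. Then $y\ge1$, $s/y>s-1$ and $\rho(s,b)\le j+(s-1)y$. Using $\log x\ge1-1/x$ twice,

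$$s\log b=s\log y+(j-1)s\log\frac1\beta\ge(s-1)(y-1)+j-1=j+(s-1)y-s.\qquad∎$$

In particular, for fixed $0<\epsilon<1$ and $l=\lceil m^{1-\epsilon}\rceil$, taking $b=1/\epsilon$ gives

$$\mathbf E\log\frac{|G|}{|G_{|S}|}\le\Big(\epsilon\log\frac e\epsilon+o(1)\Big)s\log m.\tag{6}$$

## 4 Clique families and trees

The density of a product of classes can be much smaller than the sum of their densities, provided that the factors are rich on sets of very different sizes. We now construct such factors. Sparse random structures have been used to prescribe growth functions in [2, 8]. Here we need a bound at every scale. Put

$$\omega(x,y)=\min\{x/y,\ y/x\},\qquad\omega(0,y)=0.$$

**Lemma 5.** *For each integer $k\ge2$ there is a constant $C_k\ge1$ such that for all large $N$, some family $\mathcal B$ of $k$-element subsets of $\{1,\dots,N\}$ satisfies $|\mathcal B|\ge N^{k/2}$ and*

$$\Pi_{\mathcal B}(M)\le C_kM\,h(M)\ \text{ for all }M\ge1,\qquad\text{where }\ h(M)=M^{\frac k2\omega(\log M,\log N)}.$$

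Note that $h$ is nondecreasing. We call $\mathcal B$ a *clique family* with parameters $k,N$.

*Proof.* Take a random graph on $N$ vertices with edge probability $q=N^{-1/k-1/k^2}$. Put $c_1=k^2(k+2)$ and $\Delta(M)=c_1\max\{1,MN^{-1/k}\}$. Call the graph *sparse* if, for every $M\ge1$, every set of $M$ vertices spans fewer than $M\Delta(M)$ edges.

With $y=\lceil M\Delta(M)\rceil$, a given set of $M$ vertices violates this condition with probability at most

$$\Big(\frac{eM^2q}{2y}\Big)^y\le N^{-y/k^2}\le N^{-(k+2)M}.$$

So the graph fails to be sparse with probability at most $2N^{-k-1}$. The expected number of $k$-cliques is $\binom Nkq^{k(k-1)/2}$, which has order $N^{k/2+1/(2k)}$. Graphs that are not sparse contribute at most $1$ to this expectation. Hence for large $N$ some sparse graph has at least $N^{k/2}$ cliques of size $k$. Let $\mathcal B$ be the family of these cliques.

For real $M\ge1$, let $z_i(M)$ be the largest number of cliques with at most $i$ vertices, including the empty one, inside a set of at most $M$ vertices. Traces of cliques are cliques, so $\Pi_{\mathcal B}(M)\le z_k(M)$. By repeatedly removing a vertex of least degree, we can order any such set so that each vertex has at most $2\Delta(M)$ later neighbors. Classifying cliques by their first vertex gives

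$$z_i(M)\le1+Mz_{i-1}(2\Delta(M))\le2Mz_{i-1}(2\Delta(M)),\qquad z_0=1.$$

The $i$th iterate of the map $M\mapsto2\Delta(M)$ is at most $(2c_1)^i\max\{1,MN^{-i/k}\}$. With $\mu=\log M$ and $\nu=\log N$, it follows that

$$\log z_k(M)\le\log C_k+\sum_{i=0}^{k-1}\Big(\mu-\frac{i\nu}k\Big)_+\le\log C_k+\mu+\frac{k\mu^2}{2\nu}.$$

This is the required bound for $M\le N$. For $M>N$, use $\Pi_{\mathcal B}(M)=\Pi_{\mathcal B}(N)$. ∎

**Definition 6.** (Trees, products and sums) Let $\mathcal B$ be a family of subsets of $\{1,\dots,N\}$, and let $r\ge1$. For $1\le i\le r$, a *node of level $i$* is a sequence $\sigma\in\mathcal B^{i-1}$. This node owns the $N$ points $(\sigma,1),\dots,(\sigma,N)$. The *tree* $\mathcal B^{[r]}$ has one member for each $(g_1,\dots,g_r)\in\mathcal B^r$, namely

$$\bigcup_{i=1}^r\{(g_1,\dots,g_{i-1})\}\times g_i.$$

The nodes $(g_1,\dots,g_{i-1})$ form the *path* of this member. Given families on disjoint domains, their *product* consists of all unions of one member from each family. Their *sum* consists of the members of all the families, regarded as subsets of the union of the domains.

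**Lemma 7.**

1. *If $\Pi_{\mathcal B}(M)\le Mh(M)$ for all $M\ge 1$, where $h$ is any nondecreasing function, then $\Pi_{\mathcal B^{[r]}}(M)\le1+Mh(M)$ for every $r$.*
2. *The growth function of a product is at most the product of the growth functions.*
3. *A sum of any number of $(C,s)$-bounded families is $(C+1,s)$-bounded.*

*Proof.* Let $T$ have at most $M$ points, of which $M_\sigma$ are owned by the node $\sigma$. Consider a member with nonempty trace on $T$, and let $\sigma=(g_1,\dots,g_{i-1})$ be the last node on its path with $M_\sigma>0$. The trace is determined by $\sigma$ and by the trace of $g_i$ on these $M_\sigma$ points. So there are at most $\sum_{\sigma:M_\sigma>0} M_\sigma h(M_\sigma)\le Mh(M)$ nonempty traces.

The second statement is immediate. For the third, if $T$ has $M_a$ points in the domain of the $a$th family, then there are at most $\sum_aCM_a^s\le CM^s$ nonempty traces. ∎

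**Definition 8.** A *profile* is a finite list of lengths $0<L_c\le1$ and weights $w_c>0$, for $c=0,\dots,J$, such that

$$\sum_cw_c\,\omega(x,L_c)\le1\quad\text{for all }x>0.$$

As a function of $\log x$, this sum is convex between consecutive lengths, and decreases away from their range. So it is enough to check the condition when $x$ is one of the lengths. Our main example is the *geometric profile* with ratio $0<\theta<1$:

$$L_c=\theta^c,\qquad w_0=\frac1{1+\theta},\qquad w_c=\frac{1-\theta}{1+\theta}\quad(1\le c\le J).$$

At $x=\theta^i$ the sum is at most $\big(\theta^i+(1-\theta^i)+\theta\big)/(1+\theta)=1$. These weights are familiar from the theory of the magnitude of subsets of the line [17].

**Lemma 9.** *Fix a profile, an integer $K\ge1$, a number $\eta>0$ and depths $r_c\ge1$. Let $\mathcal B_c$ be a clique family with parameters $k_c=2\lceil Kw_c\rceil$ and $N_c=N_c(n)$, where $\log N_c/\log n\to\eta L_c$. Then there is a $C$, independent of $n$, such that for all large $n$ the product of the trees $\mathcal B_c^{[r_c]}$ is $(C,K+2J+3)$-bounded.*

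*Proof.* By Lemmas 5 and 7, the growth function is at most $\prod_c2C_{k_c}$ times $M$ raised to the power

$$2(J+1)+K\sum_cw_c\,\omega(\log M,\log N_c).$$

Put $x=\log M/(\eta\log n)$. Then $\omega(\log M,\log N_c)\le(1+o(1))\,\omega(x,L_c)$, uniformly in $M$. So the last term is at most $K+1$ for large $n$. ∎

As a first application, we show that the function $\epsilon\log(e/\epsilon)$ in (6) cannot be improved at any value of $\epsilon$.

**Theorem 10.** *Let $0<\epsilon<1$ and $\delta>0$. There are $C,s\ge1$ such that for all large $m$, some $(C,s)$-bounded family $G$ on $m$ points satisfies*

$$\mathbf E\log\frac{|G|}{|G_{|S}|}\ge\Big(\epsilon\log\frac e\epsilon-\delta\Big)s\log m,$$

*where $S$ is a uniformly random subset of size $\lceil m^{1-\epsilon}\rceil$.*

*Proof.* Apply Lemma 9 to a geometric profile, with $n=m$, $\eta=1$, all depths equal to $1$, and $N_c=\lfloor m^{L_c}/(J+1)\rfloor$. Add unused points to the product to obtain a family $G$ on $m$ points, and let $s=K+2J+3$.

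By Markov's inequality, with probability $1-o(1)$ the set $S$ has at most $m^{(L_c-\epsilon)_+}\log m$ points in the domain of $\mathcal B_c$, for every $c$. Put $\psi(L)=L-(L-\epsilon)_+^2/L$. Since $\log(|G|/|G_{|S}|)$ is never negative, the two bounds of Lemma 5 give

$$\mathbf E\log\frac{|G|}{|G_{|S}|}\ge\Big(K\sum_cw_c\psi(L_c)-J-1-o(1)\Big)\log m.$$

Divide by $s\log m$, and let $m\to\infty$, $K\to\infty$, $J\to\infty$ and $\theta\to1$, in that order. The terms with $c\ge1$ form a Riemann sum for the bounded continuous function $\psi(L)/L$, and the limit is

$$\frac12\psi(1)+\frac12\int_0^1\frac{\psi(L)}L\,dL=\frac{2\epsilon-\epsilon^2}2+\frac{2\epsilon\log(1/\epsilon)+\epsilon^2}2=\epsilon\log\frac e\epsilon.\qquad∎$$

## 5 Bounds on the price of an unknown marginal

With these tools we can prove the main result. For $1<A<\infty$, write

$$\Psi(A)=1+\log\frac A{A-1}.$$

**Theorem 11.** *For every noise rate $0<\lambda<1/2$ and every budget $u$ with exponent $A$, the price satisfies the bounds in the following table.*

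| exponent of the budget | price |
|---|---|
| $A=1$ | $\Gamma(u)=\infty$ |
| $1<A<\infty$ | $\max\{\tfrac12\Psi(A),\ 1+\tfrac1{A+2}\}\le\Gamma(u)\le\Psi(A)$ |
| $A=\infty$ | $\Gamma(u)=1$ |

It follows that $\Gamma(u)-1$ is within absolute constant factors of $\log\frac A{A-1}$ throughout the middle row. For large $A$ the bounds agree to first order, and $\Gamma(u)=1+1/A+O(A^{-2})$.

### 5.1 The upper bound

**Theorem 12.** *Let $\mathcal F$ be a $(C,s)$-bounded class, let $u$ have exponent $A$, and let $1<a<A$. Then*

$$R_n^u(\mathcal F)\le\rho\Big(s,\frac a{a-1}\Big)\log n+O\big((\log\log n)^2\big).$$

The method works in epochs, with an auxiliary sample standing in for the marginal, as in [16, 5]. Its loss telescopes, as in [19], although the weights are different. We will use the following theorem of Haussler, Littlestone and Warmuth [13]. If a set $G$ of binary vectors has VC dimension at most $d$, then at most $d|G|$ unordered pairs of its members differ in exactly one coordinate.

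*Proof.* Let $d$ be the VC dimension of $\mathcal F$. Choose $t_0\ge3$ such that $u(t)\ge t^a+1$ for $t\ge t_0$. For $n\ge t_0$, let $I$ be the largest integer with $n^{a^{-I}}\ge t_0$, and put

$$\ell_i=a^{i-I}\log n,\qquad m_i=\lceil e^{\ell_i}\rceil\qquad(0\le i\le I).$$

Then $t_0\le m_0\le t_0^a+1$, $m_I=n$ and $I=O(\log\log n)$. Epoch $i$ consists of the times $m_{i-1}<t\le m_i$. At each such time $u(t)\ge m_i$, so the method can evaluate

$$Z_i(V)=\big|V_{|U_1,\dots,U_{m_i}}\big|$$

for any subclass $V\subseteq\mathcal F$.

For a binary string $z^t$, let $V(z^t)$ be the set of members of $\mathcal F$ whose values on $X_1,\dots,X_t$ are $z^t$. For $t$ in epoch $i$, define

$$q_t(z\,|\,z^{t-1})=\frac{Z_i(V(z^{t-1}z))}{Z_i(V(z^{t-1}0))+Z_i(V(z^{t-1}1))}.$$

Put $q_t=1/2$ if $t\le m_0$ or the denominator is zero. We treat these probabilities as a prior on the noise-free labels, and set

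$$Q(y^t)=\sum_{z^t}\prod_{v=1}^tq_v(z_v|z^{v-1})P_\lambda(y_v|z_v),\qquad\hat P_t(y)=\frac{Q(Y^{t-1}y)}{Q(Y^{t-1})}.$$

This is a probability distribution in $y$, and it uses only data available at time $t$.

Fix $f$ and $\phi$. From now on let $z_t=f(X_t)$ and $V_t=V(z^t)$. These classes contain $f$, so they are nonempty. Keeping only the corresponding term of $Q(Y^n)$ gives

$$R_{n,\hat P}(f,\phi)\le\mathbf E\sum_{t=1}^n\log\frac1{q_t(z_t|z^{t-1})}.\tag{7}$$

The first $m_0$ terms contribute $O(1)$. For $t$ in epoch $i$, let $G_t$ be the set of traces of $V_{t-1}$ on $U_1,\dots,U_{m_i},X_t$. The denominator of $q_t$ is $|G_t|$, so

$$\log\frac1{q_t(z_t|z^{t-1})}=\log\frac{|G_t|}{Z_i(V_{t-1})}+\log\frac{Z_i(V_{t-1})}{Z_i(V_t)}.\tag{8}$$

Consider the first term of (8). Let $e_v$ be the number of pairs in $G_t$ that differ only in coordinate $v$. Then $Z_i(V_{t-1})=|G_t|-e_{m_i+1}$ and $e_v\le|G_t|/2$. So the first term is at most $2e_{m_i+1}/|G_t|$. Given $X_1,\dots,X_{t-1}$, the $m_i+1$ coordinates are exchangeable, and $\sum_ve_v\le d|G_t|$. The expectation of the first term is therefore at most $2d/(m_i+1)$. These terms total at most $2d$ in each epoch.

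The second terms of (8) telescope within each epoch. Their sum over all epochs is

$$\log Z_0(V_{m_0})-\log Z_I(V_n)+\sum_{i=1}^I\log\frac{Z_i(V_{m_{i-1}})}{Z_{i-1}(V_{m_{i-1}})}.$$

Here $Z_0\le2^{m_0}$ and $Z_I(V_n)\ge1$. The class $V_{m_{i-1}}$ is independent of the pool, and a random permutation of $U_1,\dots,U_{m_i}$ leaves their joint law unchanged. So Theorem 3 applies to the $i$th summand, with $m=m_i$ and $l=m_{i-1}$. For fixed $j$, the expectation of this summand is at most

$$j(\ell_i-\ell_{i-1})+s\beta^j\ell_i+O(\log\log n)=\Big(j+\frac a{a-1}s\beta^j\Big)(\ell_i-\ell_{i-1})+O(\log\log n).$$

Choose the best $j$, sum over $i$, and substitute in (7). None of the constants depends on $f$ or $\phi$. ∎

The choice $j=0$ uses only the growth function, and gives the factor $a/(a-1)$. Theorem 3 is what reduces this to $1+\log\frac a{a-1}$.

### 5.2 The lower bound

We place the marginal along a random path of each tree, as in the lower bounds of [7]. An instance from a deep level names all the nodes above it, and so gives away their labels. The masses must therefore decrease quickly enough that the learner has paid for one level before the pool reaches the next. Put $\gamma=1-2\sqrt{\lambda(1-\lambda)}>0$.

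**Lemma 13.** *Suppose $\mathcal F$ contains a finite product of trees $\mathcal B_c^{[r_c]}$, where $\mathcal B_c$ is a family on $N_c$ points, and suppose the domain has a point $x_0$ outside these trees. For $1\le i\le r_c$, let masses $\pi_{c,i}>0$ and integer times $1\le t_{c,i}\le n$ be given, with $\sum_{c,i}N_c\pi_{c,i}\le1$. Assume that for every $(c,i)$,*

$$\big(t_{c,i}+u(t_{c,i})\big)N_c\sum_{i'>i}\pi_{c,i'}\le\delta,\qquad N_c\,e^{-\gamma t_{c,i}\pi_{c,i}}\le\delta.\tag{9}$$

*Then*

$$R_n^u(\mathcal F)\ge\sum_cr_c\big((1-2\delta)\log|\mathcal B_c|-\log2\big).$$

*Proof.* Choose all $g_{c,i}\in\mathcal B_c$ independently and uniformly, and let $f$ be the corresponding member of the product. Let $\phi$ give mass $\pi_{c,i}$ to each point owned by the node $(g_{c,1},\dots,g_{c,i-1})$ of tree $c$, and the remaining mass to $x_0$. We bound the average risk of an arbitrary method.

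An instance can be generated by first drawing its *type*, independently of the $g_{c,i}$. The type is $(c,i,v)$ with probability $\pi_{c,i}$, for $1\le v\le N_c$, and is $x_0$ otherwise. An instance of type $(c,i,v)$ is said to have level $(c,i)$. It is determined by its type and by $g_{c,1},\dots,g_{c,i-1}$, and its noise-free label records whether $v\in g_{c,i}$.

Charge to level $(c,i)$ the relative entropies in those rounds $t\le t_{c,i}$ in which $X_t$ has that level. Relative entropies are nonnegative and no round is charged twice. So the average risk is at least the sum of the expected charges.

Fix $(c,i)$. Write $g=g_{c,i}$, and let $W$ be the vector of labels in the rounds charged to this level. Let $\mathcal E$ be the event that no instance seen by time $t_{c,i}$, labeled or unlabeled, has a level $(c,i')$ with $i'>i$. This event depends only on the types. By (9) it has probability at least $1-\delta$.

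Condition on all the types, on all the $g_{c',i'}$ other than $g$, and on the noise in the rounds not charged to $(c,i)$. Then $g$ is still uniform. On $\mathcal E$, everything that the method sees up to time $t_{c,i}$, apart from $W$, is fixed by the conditioning. Its predictions in the charged rounds therefore multiply to a distribution $Q$ for $W$ that does not depend on $g$. By the chain rule, the conditional expected charge on $\mathcal E$ is

$$\mathbf E_g\,D_{KL}(P_{W|g}\|Q)\ge I(g;W),$$

where the mutual information is computed under the conditioning.

Suppose the type $(c,i,v)$ occurs in $n_v$ of the charged rounds. By the Chernoff bound, a majority vote decides whether $v\in g$ with error probability at most $(1-\gamma)^{n_v}$. So $g$ can be recovered from $W$ with error probability at most $\zeta=\sum_v(1-\gamma)^{n_v}$. Fano's inequality gives

$$I(g;W)\ge(1-\zeta)\log|\mathcal B_c|-\log2.$$

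Finally, $\mathbf E\zeta=N_c(1-\gamma\pi_{c,i})^{t_{c,i}}\le\delta$. The expected charge is thus at least $(\Pr(\mathcal E)-\delta)\log|\mathcal B_c|-\log2$. Summing over the levels proves the lemma. ∎

By Lemma 13 the learner pays for every level of a tree, whereas the bound on the growth function in Lemma 7 does not depend on the number of levels. It remains to see how many levels fit into $n$ rounds. For finite $A$ and $0<L\le1$, let

$$\Lambda_r=\frac1{1+A+\dots+A^{r-1}},\qquad r(L)=\big|\{r\ge1:L\le\Lambda_r\}\big|.$$

**Theorem 14.** *If $u$ has finite exponent $A\ge1$, then for every profile*

$$\Gamma(u)\ge\sum_cw_cL_c\,r(L_c).$$

*Proof.* Put $r_c=r(L_c)$ and $b=\sum_cr_c$. Fix an integer $K\ge1$ and a number $0<\eta<1$. Since $L_c\le\Lambda_{r_c}$, we can choose $a>A$ so close to $A$ that

$$v_{c,i}=\eta L_c(1+a+\dots+a^{i-1})<1\qquad\text{for all }c\text{ and all } 1\le i\le r_c.$$

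For large $n$, set

$$N_c=\lfloor n^{\eta L_c}/b\rfloor,\qquad\pi_{c,i}=n^{-v_{c,i}},\qquad t_{c,i}=\lceil n^{v_{c,i}}\log^2n\rceil\le n.$$

Let $\mathcal F_n$ be the product in Lemma 9, and let $\mathcal F$ be the sum of the $\mathcal F_n$ over all large $n$. By Lemmas 7 and 9, this single class is a VC class with

$$dens(\mathcal F)\le K+2J+3.$$

We apply Lemma 13 to $\mathcal F_n\subseteq\mathcal F$, taking $x_0$ from another summand. Each level has mass $N_c\pi_{c,i}\le1/b$, so the total mass is at most $1$. Since $v_{c,i+1}=\eta L_c+av_{c,i}$, we have

$$N_c\sum_{i'>i}\pi_{c,i'}\le n^{-av_{c,i}},\qquad t_{c,i}+u(t_{c,i})=n^{Av_{c,i}+o(1)}.$$

Also $N_ce^{-\gamma t_{c,i}\pi_{c,i}}\le ne^{-\gamma\log^2n}$. So (9) holds with $\delta=o(1)$. As $\log|\mathcal B_c|\ge Kw_c\log N_c$, we obtain

$$\kappa_u(\mathcal F)\ge K\eta\sum_cw_cL_cr_c.$$

Divide by $K+2J+3$, and let $K\to\infty$ and $\eta\to1$. ∎

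*Proof of Theorem 11.* A VC class is $(C,s)$-bounded, for a suitable $C$, whenever $s>dens(\mathcal F)$. Apply Theorem 12 and Lemma 4, and let $s\downarrow dens(\mathcal F)$ and $a\uparrow A$. This gives the upper bound in the middle row. Together with (2), it also gives the last row.

Now let $A$ be finite. The lengths $1$ and $1/(A+1)$, each with weight $(A+1)/(A+2)$, form a profile. For these lengths $r(L)$ is $1$ and $2$, respectively. Theorem 14 gives

$$\Gamma(u)\ge\frac{A+1}{A+2}\Big(1+\frac2{A+1}\Big)=1+\frac1{A+2}.$$

Next apply Theorem 14 to the geometric profile, and let $J\to\infty$. Since $r(1)=1$,

$$\Gamma(u)\ge\frac1{1+\theta}\Big(\theta+\sum_{r\ge1}(1-\theta)\sum_{c\ge0:\ \theta^c\le\Lambda_r}\theta^c\Big).$$

The $r$th summand equals the largest power $\theta^c$, $c\ge0$, that does not exceed $\Lambda_r$. It is therefore at least $\theta\Lambda_r$. Letting $\theta\to1$ and using $\Lambda_r\ge A^{-r}/r$, we get

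$$\Gamma(u)\ge\frac12\Big(1+\sum_{r\ge1}\frac{A^{-r}}r\Big).$$

The right side is $\frac12\Psi(A)$ if $A>1$, and is infinite if $A=1$. ∎

## 6 Assouad density and VC dimension

The classes used in Theorem 14 have large density. For pools of linear size, and in particular when there is no pool, the loss is already unbounded among classes of density one.

**Theorem 15.** *Let $d\ge1$ be an integer, and let $K\ge0$ and $\epsilon>0$. There is a class $\mathcal F$ of VC dimension $d$ and Assouad density $1$ such that*

1. *$\kappa_u(\mathcal F)\ge d-\epsilon$ for every budget with $u(t)\le Kt$;*
2. *$\kappa_u(\mathcal F)=1$ for every budget with exponent $A>1$.*

*Proof.* Let $\mathcal B$ consist of all $d$-element subsets of $\{1,\dots,N\}$, where $N\ge2d$ is a large constant. Let $\mathcal F$ be the sum of the trees $\mathcal B^{[r]}$ over $r\ge1$. By Lemma 7 with $h=|\mathcal B|$, this class is $(C,1)$-bounded for some $C$, so its density is $1$. Since $\rho(1,b)=1$, the second statement follows from Theorem 12 and (2).

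A shattered set is contained in a member, so it lies along one path. If a member contains a point owned by a node, then its values at all earlier nodes of that path are determined. Hence a shattered set is owned by a single node, and has at most $d$ points. Any $d$ points of a root are shattered, so the VC dimension is $d$.

For the first statement, put

$$b=N\log^3N,\qquad\pi_i=b^{-i},\qquad t_i=\lceil b^i\log^2N\rceil.$$

Apply Lemma 13 to the single tree $\mathcal B^{[r]}$, where $r$ is largest with $t_r\le n$. Then $r/\log n\to1/\log b$, and the total mass is at most $2N/b\le1$. The two expressions in (9) are at most $4(K+1)/\log N$ and $Ne^{-\gamma\log^2N}$. If $\delta_N$ is the larger of these, then

$$\kappa_u(\mathcal F)\ge\frac{(1-2\delta_N)\log\binom Nd-\log2}{\log(N\log^3N)}.$$

The right side tends to $d$ as $N\to\infty$. ∎

## 7 Conclusions

We have measured the value of knowing the marginal distribution by the number of unlabeled instances needed to replace it. With a linear pool, the Assouad density gives no upper bound at all on the coefficient of $\log n$. With a pool of size $t^{1+\epsilon}$, for small $\epsilon$, it determines the coefficient to within a factor of order $\log(1/\epsilon)$, and this order is exact. The identity of Haussler and Opper is restored for all classes by a superpolynomial pool, and by no polynomial one.

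We have not determined $\Gamma(u)$ exactly for $1<A<\infty$. As $A\to1$, our bounds differ by a factor of two. By Theorem 10, this gap cannot be closed by improving the trace bound (6). It would take either a different construction, or an analysis that compares more than two pool sizes at a time.

A second question concerns classes of a fixed density $s$. For these, Theorem 12 gives the coefficient $\rho(s,A/(A-1))$, which is exact at $s=1$. The lower bounds of section 5 let the density grow. We do not know whether the logarithmic divergence as $A\to1$ already occurs at each fixed density $s>1$.
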